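\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title[The Critical Sparsity of Sparse PCA]{The Critical Sparsity of Sparse PCA for Polynomial Algorithms of Bounded Width}
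\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sparse PCA in the Gaussian single-spike model, when the dimension is proportional to the sample size $n$, the spike is too weak for ordinary PCA, and it has $c\sqrt n$ nonzero entries of equal magnitude and random sign. Covariance thresholding uses one matrix product and one entrywise map. We consider all polynomial statistics formed by any fixed number of matrix products and entrywise products, and more generally by tensor contractions of a fixed width $w\geq2$. We find the exact critical value $c_w^*$ for this class. For $c<c_w^*$, one such statistic, followed by PCA on the variables that it selects and by rounding, recovers the spike exactly. For $c>c_w^*$, no function of such statistics of fixed degree detects the spike consistently, and we compute the best limiting error rates for detection and for variable selection. For matrix algorithms ($w=2$), the critical value is given by explicit scalar equations. It always exceeds the threshold of covariance thresholding with the best odd kernel, and at distance $\eps$ from the PCA threshold it is of order $\eps^{-1}$ instead of $\eps^{-1/4}$. The proof extends the Onsager correction of message passing from trees to every minor-closed class of graphs.
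\end{abstract}

\maketitle

\section{Introduction}
Let $X=(x_{it})\in\R^{p\times n}$ be a data matrix, with sample covariance $\hat\Sigma=n^{-1}XX^T$. For a function $f:\R\to\R$, the inner-product kernel matrix
\begin{equation}\label{eq:K}
K(X)_{ii'}=n^{-1/2}f\big(\sqrt n\,\hat\Sigma_{ii'}\big)\,\I\{i\neq i'\}
\end{equation}
is obtained from $X$ by a matrix product and an entrywise map. Its leading eigenvector is the covariance thresholding estimate of a sparse principal component. We ask how much more can be learned by applying these two operations any fixed number of times, in any order, with polynomial entrywise maps. We answer this question exactly in the regime where the problem is critical, and we also answer it when matrices are replaced by tensors of any fixed order.

\subsection{Sparse PCA}
The spiked model $\P$ is
\begin{equation}\label{eq:model}
X=Z+\sqrt\lambda\,vu^T,\qquad v=\sigma/\sqrt k,
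\end{equation}
where $Z\in\R^{p\times n}$ and $u\in\R^n$ have independent $\N(0,1)$ entries, and $\sigma$ is independent of these and uniform among the vectors in $\{0,\pm1\}^p$ with $k$ nonzero entries. Given $v$, the columns of $X$ have covariance $\Sigma=\Id+\lambda vv^T$. The null model $\P_0$ is $X=Z$. Throughout, $\lambda>0$ is fixed and $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$ and $k/\sqrt n\to c\in(0,\infty)$. We set
\[\rho=c^2/\gamma,\qquad s=\lambda^2/c^2,\qquad \theta=\rho s=\lambda^2/\gamma.\]

Ordinary PCA is uninformative when $\theta<1$ \cite{paul}, and efficient detection is then believed to be impossible if $k\geq n^{1/2+\eps}$ \cite{BR,DKWB}. Covariance thresholding was proposed for this regime in \cite{KNV}, and was shown in \cite{DMsparse} to succeed for small $c$. Fan and Montanari \cite{FM} found the limit of $\|K(X)\|$ under $\P_0$ for smooth odd $f$, and pointed to the problem of finding the exact critical value of $c$ and the best choice of $f$.

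For the leading eigenvector of \eqref{eq:K}, this problem was solved by Feldman, Misiakiewicz and Romanov \cite{FMR}. Their answer implies a simple bound, which will be our benchmark. Expand an odd kernel as $f=\sum_d a_dh_d$ in the orthonormal Hermite basis, and put $a=a_1$, $\nu=\sum_{d\geq3}a_d^2$ and $\zeta=c\sum_{d\geq3}a_ds^{d/2}/\sqrt{d!}$. Suppose that $a>0$ and $\zeta\neq0$. Under regularity conditions that allow polynomials and soft thresholding, \cite[Theorems 2.2 and 2.4]{FMR} show that the leading eigenvector is correlated with $v$ if and only if a specified root $g$ of the first equation below satisfies the second condition:
\[\zeta g+\frac{\lambda ag}{1-a\gamma g}=1,\qquad
\gamma\nu g^2+\frac{\gamma a^2g^2}{(1-a\gamma g)^2}<1.\]
By Cauchy--Schwarz, these force $\zeta^2/(\gamma\nu)+\theta>1$, and also $\zeta^2\leq\nu c^2(\sinh s-s)$. Hence, for $\theta<1$, each such kernel fails unless
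\begin{equation}\label{eq:cCT}
c<c_{\CT},\qquad\text{where $c_{\CT}$ is the value of $c$ at which }\rho\sinh s=1.
\end{equation}
One has $c_{\CT}\sim\lambda\,(6(1-\theta))^{-1/4}$ as $\theta\to1$, and $c_{\CT}^2\sim\lambda^2/\log(1/\theta)$ as $\theta\to0$.

\subsection{Programs of bounded width}\label{subsec:programs}
We describe our class of algorithms by graphs.

\begin{definition}
A \textbf{diagram} $G$ is a finite multigraph with two types of vertices, $p$-vertices and $n$-vertices, in which every edge joins a $p$-vertex to an $n$-vertex. It has $r\in\{0,1,2\}$ distinct $p$-vertices $o_1,\ldots,o_r$ designated as \textbf{roots}. Its polynomial is
\[P_G(i_1,\ldots,i_r)=\sum_\phi\ \prod_{(a,b)\in E(G)}x_{\phi(a)\phi(b)}.\]
The sum is over all maps $\phi$, injective or not, that send $p$-vertices to $[p]$, $n$-vertices to $[n]$, and $o_j$ to $i_j$. The \textbf{width} of $G$ is its treewidth, computed after adding the edge $o_1o_2$ if $r=2$.
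\end{definition}

\begin{definition}
A \textbf{scalar program} ($r=0$) or \textbf{vector program} ($r=1$) of width $w$ and degree $D$ is a linear combination of the polynomials of diagrams with $r$ roots, width at most $w$, and at most $D$ edges. A \textbf{matrix program} has entries $\sum_Ga_GP_G(i,i')+\I\{i=i'\}\sum_Hb_HP_H(i)$, where $G$ and $H$ range over such diagrams with two roots and one root. The coefficients are deterministic, but may depend on $n,p,k,\lambda$ in any way.
\end{definition}

A matrix product joins two diagrams in series, and an entrywise product joins them in parallel. Neither operation raises the width above $w$ when $w\geq2$. Thus every $p\times p$ matrix that is built from $X$, identity matrices and all-ones matrices by transposes, linear combinations, matrix products and entrywise polynomials is a program of width two. This includes \eqref{eq:K} for polynomial $f$, and all of its iterates. Conversely, a diagram of width $w$ can be evaluated by summing out one vertex at a time, each having at most $w$ remaining neighbors. This takes $O(n^{w+1})$ operations, and for $w=2$ it takes a bounded number of matrix products.

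\subsection{Properties of the critical sparsity}
Call a multigraph $H$, with loops allowed, \emph{Eulerian} if it is connected and all degrees are even. Write $V$ and $E$ for its numbers of vertices and edges. Automorphisms act on half-edges, so $m$ parallel edges contribute a factor $m!$ to $|\Aut(H)|$ and a loop contributes a factor 2. For $w\geq2$, define
\begin{equation}\label{eq:tau}
\tau_w=\log\sum_{(H,o)}\frac{\rho^{V-1}s^{E}}{|\Aut(H,o)|},\qquad\qquad
\kappa_w=\sum_{H:\,E\geq1}\frac{\rho^{V}s^{E}}{|\Aut(H)|}.
\end{equation}
The sums are over isomorphism classes of Eulerian multigraphs of treewidth at most $w$, rooted at a vertex $o$ in the first sum. Clearly $\kappa_w\leq\rho e^{\tau_w}$. Since $E\geq V-1$, every term of the first sum is non-increasing in $c$. We define the \textbf{critical sparsity}
\[c_w^*=\inf\{c>0:\tau_w<\infty\}.\]
The following two propositions are proved in Appendix \ref{app}. The first computes $\tau_2$.

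\begin{proposition}\label{prop:two}
For $y>0$, consider the equations in $S_0,S_1\geq0$
\begin{equation}\label{eq:system}
S_j=\frac{yA_j^2}{1+yA_j}\quad(j=0,1),\qquad
A_0=e^{S_0}\cosh(s+S_1)-1,\qquad A_1=e^{S_0}\sinh(s+S_1).
\end{equation}
If they have no solution, set $b(y)=\infty$. Otherwise they have a smallest solution, at which we set
\[b(y)=y\Big[A_0-S_0-\tfrac12(S_0A_0+S_1A_1)\Big].\]
Then $\tau_2$ is the smallest solution in $[0,\infty]$ of $\tau=s/2+b(\rho e^\tau)$, where $b(\infty)=\infty$. In particular, $\tau_2<\infty$ if and only if $\rho\leq ye^{-s/2-b(y)}$ for some $y>0$.
\end{proposition}

\begin{proposition}\label{prop:bounds}
Let $\theta<1$ and $w\geq2$.
\begin{enumerate}
\item $c_w^*>c_{\CT}$.
\item For a universal constant $C$,
\[\frac{\theta}{12}\cdot\frac{w\lambda^2}{(1-\theta)^2}\leq(c_w^*)^2\leq C\,\frac{w\lambda^2}{(1-\theta)^2}.\]
\item For fixed $w$, $(c_w^*)^2\sim(w+\frac12)\lambda^2/\log(1/\theta)$ as $\theta\to0$.
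\end{enumerate}
\end{proposition}

Thus $c_2^*$ diverges at the PCA threshold like $(1-\theta)^{-1}$, whereas $c_{\CT}$ diverges like $(1-\theta)^{-1/4}$. At $\gamma=1$ and $\lambda=0.9$, the parameters of the simulation in \cite{FM}, solving the equations numerically gives $c_{\CT}\approx0.84$ and $c_2^*\approx8.3$.

\subsection{Main results}
Let $\beta(\alpha,\tau)$ be the power of the most powerful level-$\alpha$ test of $\N(0,1)$ against $\N(\sqrt\tau,1)$. Our main result is that $c_w^*$ is the exact threshold for programs of width $w$.

\begin{theorem}\label{thm:main}
Fix $\lambda,\gamma,c>0$ and $w\geq2$.
\begin{enumerate}
\item Suppose $\tau_w=\infty$, as holds when $c<c_w^*$. Then there are a vector program $T$ of width $w$ and fixed degree, and a constant $t$, with the following property. Let $U=\{i:T_i>t\}$. With $\P$-probability tending to one, applying the rounding procedure of Section \ref{sec:recovery} to the leading eigenvector of $\hat\Sigma_{UU}$ returns $v$ or $-v$. Moreover, $|U|$ and $\lambda_{\max}(\hat\Sigma_{UU})$ yield a test between $\P_0$ and $\P$ whose errors tend to zero. These procedures use the values of $\lambda$ and $k$.
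\item Suppose $\tau_w<\infty$, as holds when $c>c_w^*$. Fix any $D$ and any $\alpha\in(0,1)$.
\begin{enumerate}
\item Let $\psi\in[0,1]$ be a measurable function, depending on $n$ in any way, of the scalar programs of width $w$ and degree $D$. If $\limsup\E_0\psi\leq\alpha$, then
\[\limsup\E\psi\leq\beta(\alpha,\kappa_w)<1.\]
\item Let $\psi_i\in[0,1]$ be such a function of the $i$-th coordinates of the vector programs of width $w$ and degree $D$. If $\limsup\E[\psi_i\mid v_i=0]\leq\alpha$, then
\[\limsup\E[\psi_i\mid v_i\neq0]\leq\beta(\alpha,\tau_w)<1.\]
\end{enumerate}
Both bounds are attained in the limit where $n\to\infty$ and then $D\to\infty$.
\end{enumerate}
\end{theorem}

Since $\beta(\alpha,\tau_w)\to0$ as $\alpha\to0$, a rule as in (2b) that selects $o(p)$ variables on average finds only $o(k)$ variables of the support. Taking an eigenvector, which is not an operation of fixed degree, does not help either:

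\begin{corollary}\label{cor:eig}
Suppose $\tau_w<\infty$, and let $M$ be a symmetric matrix program of width $w$ and fixed degree. Assume that $p^{-1}\Tr M^j\to\int t^j\mu(dt)$ in $L^1(\P)$ for each $j$, where $\mu$ is a compactly supported probability measure with no atom at the right endpoint of its support. Then a unit leading eigenvector $\hat v$ of $M$ satisfies $\hat v^Tv\to0$ in probability.
\end{corollary}

The lower bounds concern polynomial entrywise maps and a degree that is arbitrary but fixed. They are not lower bounds on running time. Part (1) is asymptotic, and the degree used in its proof may be large.

The difficulty in part (2) is that programs are sums over non-injective maps, with arbitrary coefficients. Identifying vertices of a diagram of width two can produce graphs of any treewidth. One might therefore hope to isolate a statistic of high treewidth by cancellation, or to read it from the low-order digits of a program. We exclude both possibilities by two auxiliary results.

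Let $\wick{\prod_ex_e}$ be the Wick product, in which each power $x_{it}^m$ is replaced by $\sqrt{m!}\,h_m(x_{it})$. For distinct root indices, let $W_G$ be defined as $P_G$ is, but with Wick products. The \textbf{order} $\ord(G)$ is the number of non-root vertices of $G$, with isolated ones counted twice. We will see that $W_G$ has size $O(n^{\ord(G)/2})$. A \textbf{rooted minor} of $G$ is a minor of the underlying multigraph in which the roots are kept and stay distinct. Its width is at most that of $G$.

\begin{theorem}\label{thm:onsager}
For every diagram $G$ there is a polynomial $\Phi_G$ such that, at distinct root indices,
\begin{enumerate}
\item $\Phi_G-P_G$ is a linear combination, with coefficients depending only on $G,n,p$, of the polynomials $P_H$ of rooted minors $H$ of $G$ with fewer edges;
\item $\Phi_G-W_G$ is a sum of a bounded number of polynomials $W_H$ with $\ord(H)<\ord(G)$.
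\end{enumerate}
\end{theorem}

Call a diagram \textbf{prime} if it has an edge and deleting its roots leaves a connected graph. Call it \textbf{even} if every $n$-vertex has degree two and every non-root $p$-vertex has even degree. If $G$ is prime, with $V_p$ non-root $p$-vertices and $V_n$ $n$-vertices, set
\begin{equation}\label{eq:means}
\bar\Phi_G=\frac{\Phi_G(1,\ldots,r)}{\sqrt{p^{V_p}n^{V_n}|\Aut(G)|}},\qquad
m_G=\I\{G\text{ is even}\}\sqrt{\frac{\rho^{V_p}s^{V_n}}{|\Aut(G)|}}\ \prod_{j=1}^r\sigma_j^{\deg(o_j)}.
\end{equation}
Here $0^0=1$. Isomorphisms of diagrams act on vertices and edges, preserve types, and fix each root.

\begin{theorem}\label{thm:limit}
Fix a finite set of pairwise non-isomorphic prime diagrams with $r$ roots. Under $\P$, conditionally on the values of $\sigma_1,\ldots,\sigma_r$, the vector $(\bar\Phi_G)_G$ converges to $\N((m_G)_G,\Id)$ in total variation and in all moments. Under $\P_0$ the same holds with mean zero.
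\end{theorem}

\subsection{Further related literature}
The spectrum of \eqref{eq:K} under $\P_0$ was found by Cheng and Singer \cite{CS}. Below the PCA threshold, the best power of tests based on the eigenvalues of $\hat\Sigma$ is $\beta(\alpha,-\frac12\log(1-\theta))$ \cite{OMH}. This is the contribution of the cycles to $\kappa_w$.

For every fixed $c$, sparse PCA can be solved in polynomial time by enumerating small sets of variables, with an exponent of order $c^2$ for fixed $\lambda,\gamma$ \cite{Novikov}; see also \cite{DKWB}. So the growth $c_w^*\gtrsim\sqrt w$ is in line with known algorithms, which do not come with sharp thresholds. The low-degree lower bounds of \cite{DKWB} restrict the degree in terms of $k^2/n$. Ours restrict the width and allow any fixed degree.

Deshpande and Montanari \cite{DMclique} found planted cliques of size $\sqrt{N/e}$ by message passing, which counts trees. We borrow their idea of following a local statistic by a spectral step on a small set of candidates. The closest work to ours is that of Kunisky and Mao \cite{KM}. They find smaller planted cliques by counting signed subgraphs of bounded treewidth through color coding \cite{AYZ}, and they use matrix multiplication for treewidth two. The idea that treewidth gives a hierarchy of algorithms at the scale $\sqrt n$ is theirs, and part (1) of Theorem \ref{thm:main} is its counterpart for sparse PCA. We know of no earlier matching lower bound at width two or more, for either problem.

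Exact lower bounds for first-order methods appear in \cite{CMW}, and are related to polynomials of fixed degree in \cite{MW}. For trees, the role of Theorem \ref{thm:onsager} is played by the Onsager correction; see the diagram expansions of \cite{BLM,JP}. Orthogonal bases indexed by graphs, and their central limit theorems, go back to Janson \cite{Janson94}; see also \cite{KMW}. Exact subgraph counts require the homomorphism counts of all quotients of the pattern \cite{CDM}. Theorem \ref{thm:onsager} shows that in our random setting, minors suffice to leading order. Homomorphism counts of bounded treewidth also describe the Weisfeiler--Leman hierarchy \cite{DGR}.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $A_{UU}$ is the principal submatrix indexed by $U$. A graph has treewidth at most $w$ if it has a tree decomposition with bags of size at most $w+1$; loops and multiplicities are ignored. Constants $C$ may change from line to line.

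\section{Overview of proof}\label{sec:overview}
The proof has three steps.
\begin{enumerate}
\item Wick's formula writes $P_G$ as a sum of polynomials $W_H$, one for each way of pairing some edges of $G$. Each pairing changes the order. We show that this change is supermodular, so that a pairing splits uniquely into a part that must be subtracted and a part that may be ignored. A theorem of Rado then shows that the subtracted terms are minors of $G$. This proves Theorem \ref{thm:onsager} (Section \ref{sec:onsager}).
\item For a prime diagram, the spike only shifts $W_G$ by a constant, to leading order. The method of moments gives a Gaussian limit, and nondegeneracy of the gradients upgrades it to total variation. This proves Theorem \ref{thm:limit} (Section \ref{sec:limit}).
\item If the total signal-to-noise ratio $\tau_w$ is infinite, a program can discard all but a small fraction of the variables while keeping most of the support. PCA then succeeds on what remains (Section \ref{sec:recovery}).
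\end{enumerate}
Two examples illustrate step (1). For the diagram of $(XX^T)_{12}^d$, our construction gives $\Phi_G=n^{d/2}\sqrt{d!}\,h_d(\sqrt n\,\hat\Sigma_{12})$, the Hermite kernel used in \cite{CS,FM}. For the diagram of $((XX^T)^2)_{12}$, it gives $\Phi_G=((XX^T)^2-(2n+p)XX^T)_{12}$, which comes from the second orthogonal polynomial of the Marcenko--Pastur law.

We now deduce Theorem \ref{thm:main} and Corollary \ref{cor:eig} from the auxiliary results. Let $\mathcal P_r(D)$ contain one diagram from each isomorphism class of prime diagrams with $r$ roots, width at most $w$, and at most $D$ edges.

\begin{lemma}\label{lem:generate}
Each $\bar\Phi_G$ with $G\in\mathcal P_r(D)$ is an entry of a program of width $w$ and degree $D$. Conversely, if $H$ has $r$ roots, width at most $w$, and at most $D$ edges, then $P_H(1,\ldots,r)$ is a polynomial of degree at most $D$ in $(\bar\Phi_G)_{G\in\mathcal P_r(D)}$.
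\end{lemma}
\begin{proof}
The first claim is Theorem \ref{thm:onsager}(1). For the second, induct on the number of edges of $H$, showing that it bounds the degree. Up to a constant factor, $P_H$ is the product of the polynomials of the prime parts of $H$. For a prime part $G$, Theorem \ref{thm:onsager}(1) writes $P_G$ as $\Phi_G$ plus a combination of diagrams of width at most $w$ with fewer edges.
\end{proof}

\begin{lemma}\label{lem:sums}
Sum $m_G^2$ over the isomorphism classes of prime diagrams with $r$ roots and width at most $w$ in which every root has an edge, taking all $\sigma_j\neq0$. The result is $\kappa_w$ for $r=0$, is $\tau_w$ for $r=1$, and is at most $C\tau_w$ for $r=2$, where $C=C(\rho,s)$.
\end{lemma}
\begin{proof}
An even diagram is obtained from a multigraph $H$ by placing an $n$-vertex on each edge. This preserves the automorphism group and, as $w\geq2$, the property of having treewidth at most $w$. This gives the case $r=0$. For $r=1$, the root has even degree because all other vertices do. A rooted Eulerian multigraph is a multiset of prime ones glued at the root, so the exponential formula gives $\tau_w$.

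For $r=2$, the two roots of $H$ have degrees of equal parity. Add a new root, and join it to each old root by one edge if that parity is odd and by two edges if it is even. The result corresponds to an even prime diagram with one root and width at most $w$. This map is at most two-to-one, and it changes $m_G^2$ by a factor bounded above and below in terms of $\rho,s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa_{w,D}$ and $\tau_{w,D}$ be the sums in Lemma \ref{lem:sums} restricted to diagrams with at most $D$ edges. They increase to $\kappa_w$ and $\tau_w$.

Consider part (2). By Lemma \ref{lem:generate}, the test $\psi$ is a function of $(\bar\Phi_G)_{G\in\mathcal P_0(D)}$. By Theorem \ref{thm:limit}, the laws of this vector under $\P_0$ and $\P$ converge in total variation to two standard Gaussians whose means are at squared distance $\kappa_{w,D}$. The Neyman--Pearson lemma gives (2a).

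For (2b), we may take $i=1$ by symmetry and use $\mathcal P_1(D)$. If the root of $G$ has no edge, then $m_G$ does not depend on $\sigma_1$. Otherwise $m_G$ vanishes for $\sigma_1=0$ and is the same for $\sigma_1=\pm1$. The squared distance between the means is therefore $\tau_{w,D}$, which gives (2b). In both cases the linear test along the difference of the means has limiting power $\beta(\alpha,\kappa_{w,D})$ or $\beta(\alpha,\tau_{w,D})$, which proves sharpness.

Consider part (1). Let $T_1=\tau_{w,D}^{-1/2}\sum_Gm_G\bar\Phi_G$, where the sum is over $G\in\mathcal P_1(D)$ whose root has an edge, and $m_G$ is evaluated at $\sigma_1=1$. Define $T_i$ in the same way with root index $i$. Adding a second root with no edges does not change the polynomial $\Phi_G$ of Section \ref{sec:onsager}. So Theorem \ref{thm:limit} with $r=2$ shows that, given $\sigma_1$ and $\sigma_2$, the scores $T_1,T_2$ converge to independent normal variables with unit variance and means $\sigma_j^2\sqrt{\tau_{w,D}}$.

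Take $t=\frac12\sqrt{\tau_{w,D}}$ and $\eps_D=\P[\N(0,1)>t]$. Exchangeability and Chebyshev's inequality give
\[|U|/p\to\eps_D,\qquad|\supp(v)\setminus U|/k\to\eps_D\]
in probability. Since $\tau_w=\infty$, we may fix $D$ so that $\eps_D$ is smaller than the constant $\eps_0$ of Lemma \ref{lem:recovery}. That lemma gives exact recovery. It also shows that the test that rejects when $|U|\leq\eps_0p$ and $\lambda_{\max}(\hat\Sigma_{UU})>1+\lambda/2$ has vanishing errors.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
We first show that there is a constant $C_0$, independent of $D$, such that for all large $n$, every matrix program $N$ of width $w$ and degree $D$ satisfies
\begin{equation}\label{eq:vNv}
|\E\,v^TNv|\leq C_0\big(p^{-1}\E\|N\|_F^2\big)^{1/2}.
\end{equation}
By exchangeability,
\begin{align*}
\E\,v^TNv&=\E[N_{11}\mid\sigma_1\neq0]+(k-1)\,\E[\sigma_1\sigma_2N_{12}\mid\sigma_1\sigma_2\neq0],\\
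\E\|N\|_F^2&\geq(p-k)\,\E[N_{11}^2\mid\sigma_1=0]+(p-k)(p-k-1)\,\E[N_{12}^2\mid\sigma_1=\sigma_2=0].
\end{align*}
By Lemma \ref{lem:generate}, $N_{12}$ is a polynomial $Q$ of degree at most $D$ in $(\bar\Phi_G)_{G\in\mathcal P_2(D)}$. For Gaussian laws, Cauchy--Schwarz gives
\[|\E_{\N(m',\Id)}Q|\leq e^{\|m'-m\|^2/2}\big(\E_{\N(m,\Id)}Q^2\big)^{1/2}.\]
The polynomials $Q$ form a finite-dimensional space, on which the right side is a norm. By the convergence of moments in Theorem \ref{thm:limit}, the same inequality holds for the conditional laws of $(\bar\Phi_G)_G$, up to a factor $1+o(1)$ that is uniform in $Q$. Here $m$ corresponds to $\sigma_1=\sigma_2=0$, and $m'$ to any nonzero values, so $\|m'-m\|^2\leq(2+C)\tau_w$ by Lemma \ref{lem:sums}. The same argument applies to $N_{11}$. Since $k^2/p\to\rho$, we obtain \eqref{eq:vNv}.

Now let $t_+$ be the right endpoint of $\supp(\mu)$, fix $t_-<\min\supp(\mu)$, and let
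\[q(t)=\Big(\frac{t-t_-}{t_+-\delta-t_-}\Big)^{2j}.\]
As $\mu(\{t_+\})=0$, we can make $\int q^2d\mu\leq\eps^2$ by taking $j$ large and then $\delta>0$ small. The matrix $q(M)$ is a positive semidefinite program of width $w$ and fixed degree. With probability tending to one, $\lambda_{\max}(M)\geq t_+-\delta$, and on this event $(\hat v^Tv)^2\leq v^Tq(M)v$. So \eqref{eq:vNv} gives $\limsup\E(\hat v^Tv)^2\leq C_0\eps$, and $\eps$ is arbitrary.
\end{proof}

\section{Decomposition of diagram polynomials}\label{sec:onsager}
This section proves Theorem \ref{thm:onsager}. The roots carry fixed distinct indices, which we omit.

\begin{definition}
A \textbf{pairing} $\pi$ of $G$ is a set of disjoint pairs of edges. Each pair $\{(a,b),(a',b')\}$ creates two \textbf{links}, $aa'$ and $bb'$, which may be loops. The \textbf{classes} of $\pi$ are the connected components of the graph that the links form on the vertices of $G$. We require that no class contain two roots. The diagram $G/\pi$ is obtained by deleting the paired edges and merging each class into one vertex. A class is \textbf{closed} if it contains no root, it meets at least one edge, and all edges that it meets are paired.
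\end{definition}

A product of the variables $x_e$ is the sum, over all ways to pair some equal factors, of the Wick product of the unpaired factors \cite[Chapter 3]{Janson97}. Summing this identity over $\phi$ gives
\begin{equation}\label{eq:wick}
P_G=\sum_\pi W_{G/\pi}.
\end{equation}
Let $\rk(\pi)$ be the rank of the links of $\pi$ in the graphic matroid, that is, the number of vertices minus the number of classes. The closed classes are the new isolated non-root vertices of $G/\pi$. Hence
\begin{equation}\label{eq:omega}
\omega(\pi):=\ord(G/\pi)-\ord(G)=\#\{\text{closed classes of }\pi\}-\rk(\pi).
\end{equation}

\begin{lemma}\label{lem:super}
For each pairing $\pi$, the function $\omega$ is supermodular on the subsets of $\pi$.
\end{lemma}
\begin{proof}
The rank is submodular. For a closed class $C$ of $\pi$, let $\pi_C$ be the set of pairs whose edges meet $C$. Let $\pi'\subseteq\pi$. No link of $\pi\setminus\pi'$ touches a closed class of $\pi'$, since all edges meeting that class are already paired in $\pi'$. So a closed class of $\pi'$ is a closed class $C$ of $\pi$ with $\pi_C\subseteq\pi'$. Conversely, every such $C$ is a closed class of $\pi'$, because all links inside $C$ come from $\pi_C$. The number of closed classes of $\pi'$ is therefore $\sum_C\I\{\pi_C\subseteq\pi'\}$, and each term is supermodular in $\pi'$.
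\end{proof}

\begin{definition}
A pairing $\pi$ is \textbf{dominant} if $\omega(\pi)\geq\omega(\pi')$ for all $\pi'\subseteq\pi$. It is \textbf{negligible} if $\omega(\pi')<0$ for all nonempty $\pi'\subseteq\pi$. The empty pairing has both properties.
\end{definition}

\begin{lemma}\label{lem:split}
Every pairing $\pi$ of $G$ splits uniquely as $\pi_1\sqcup\pi_2$, where $\pi_1$ is dominant in $G$ and $\pi_2$ is negligible in $G/\pi_1$.
\end{lemma}
\begin{proof}
For $\pi'\subseteq\pi\setminus\pi_1$, the value of $\omega$ at $\pi'$ in the diagram $G/\pi_1$ is $\omega(\pi_1\cup\pi')-\omega(\pi_1)$. By Lemma \ref{lem:super}, the maximizers of $\omega$ among subsets of $\pi$ are closed under union, so there is a largest one, $\pi^*$. The choice $\pi_1=\pi^*$ has the required properties.

Conversely, suppose $\pi_1$ has these properties. Supermodularity and dominance give
\[\omega(\pi_1\cup\pi^*)\geq\omega(\pi^*)+\omega(\pi_1)-\omega(\pi_1\cap\pi^*)\geq\omega(\pi^*),\]
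so $\pi_1\subseteq\pi^*$. If the inclusion were strict, negligibility would give $\omega(\pi^*)<\omega(\pi_1)$, which is impossible.
\end{proof}

We use Rado's theorem in its defect form \cite[Section 11.2]{Oxley}: Let $L_1,\ldots,L_m$ be subsets of a matroid, and let $d\geq0$ be an integer such that $\rk(\bigcup_{j\in J}L_j)\geq|J|-d$ for all $J\subseteq[m]$. Then there is an independent set of $m-d$ elements that can be assigned to distinct sets $L_j$ containing them.

\begin{lemma}\label{lem:minor}
If $\pi$ is dominant, then $G/\pi$, with its isolated non-root vertices deleted, is a rooted minor of $G$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of closed classes, and for $C\in\mathcal C$ let $L_C$ be the set of links of the pairs in $\pi_C$. For $\mathcal J\subseteq\mathcal C$, the pairing $\bigcup_{C\in\mathcal J}\pi_C$ has at least $|\mathcal J|$ closed classes. By dominance and \eqref{eq:omega},
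\[\rk\Big(\bigcup_{C\in\mathcal J}L_C\Big)\geq|\mathcal J|-\omega(\pi),\qquad\omega(\pi)\geq0.\]
Rado's theorem gives an independent set $F$ of $|\mathcal C|-\omega(\pi)=\rk(\pi)$ links, and an injection $g:F\to\mathcal C$ with $l\in L_{g(l)}$ for all $l\in F$. Since $F$ has full rank, it contains a spanning tree of every class.

For $l\in F$, call $g(l)$ a \emph{child} of the class containing $l$. As $g$ is injective, each class has at most one parent, and a class that is not closed has none. Thus the classes that are not closed, together with their descendants, form disjoint rooted trees. For a class $C$ in one of these trees, let $B(C)$ be the union of $C$ and its descendants.

We claim that $B(C)$ is connected in $G$, and argue by induction from the leaves. Let $l=aa'$ be a link of $F$ inside $C$, coming from the pair $\{(a,b),(a',b')\}$, where $a,a'$ may be of either type. This pair meets $g(l)$. Also $g(l)\neq C$, since no class in these trees is its own parent. Hence $b,b'\in g(l)$, and $a$ is joined to $a'$ through the connected set $B(g(l))$. These links span $C$, and every child of $C$ arises from one of them. The claim follows.

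Now contract $B(C)$ to a point for each class $C$ that is not closed. These sets are disjoint, and distinct roots lie in distinct sets. Every unpaired edge joins two classes that are not closed, so it survives with the correct endpoints. Deleting everything else gives the required minor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onsager}]
Define
\[\Phi_G=\sum_{\pi\text{ negligible}}W_{G/\pi}.\]
Property (2) is immediate. By \eqref{eq:wick} and Lemma \ref{lem:split}, $P_G=\sum_{\pi\text{ dominant}}\Phi_{G/\pi}$. Equivalently,
\begin{equation}\label{eq:recursion}
\Phi_G=P_G-\sum_{\pi\neq\emptyset\text{ dominant}}\Phi_{G/\pi}.
\end{equation}
An isolated non-root vertex only multiplies $\Phi$ by $p$ or $n$. Property (1) now follows from Lemma \ref{lem:minor} by induction on the number of edges.
\end{proof}

The recursion \eqref{eq:recursion} is explicit, so the program in Theorem \ref{thm:main}(1) is explicit as well.

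\section{The Gaussian limit}\label{sec:limit}
This section proves Theorem \ref{thm:limit}. For prime $G$, let $\bar W_G$ be $W_G(1,\ldots,r)$ normalized as in \eqref{eq:means}. We write $W_G(X)$ or $W_G(Z)$ to show the matrix at which the polynomial is evaluated. Call $\sigma$ \emph{balanced} if $|\sum_i\sigma_i|\leq k^{2/3}$.

\begin{lemma}\label{lem:shift}
Condition on $\sigma$. For every diagram $G$, $\|W_G(X)\|_{L^2}\leq Cn^{\ord(G)/2}$ uniformly in $\sigma$. For prime $G$, uniformly over balanced $\sigma$,
\[\|\bar\Phi_G(X)-\bar W_G(Z)-m_G\|_{L^2}\to0.\]
Under $\P_0$, the same holds with $m_G$ replaced by zero.
\end{lemma}
\begin{proof}
Isolated non-root vertices contribute factors $p$ or $n$, so assume that there are none. The binomial identity for Hermite polynomials gives $W_G(X)=\sum_{F\subseteq E(G)}W_{G,F}$, where
\[W_{G,F}=\sum_\phi\ \prod_a\sigma_{\phi(a)}^{d_F(a)}\ \prod_b\Big(\sqrt{\lambda/k}\;u_{\phi(b)}\Big)^{d_F(b)}\ \wick{\prod_{e\notin F}z_{\phi(e)}}.\]
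Here $a$ runs over $p$-vertices, $b$ runs over $n$-vertices, and $d_F$ is the degree in $F$. Each root contributes a factor of modulus at most one.

The sum over a non-root vertex whose $d$ edges all lie in $F$ factors out. It equals
\begin{equation}\label{eq:factors}
\sum_i\sigma_i^d\qquad\text{or}\qquad(\lambda/k)^{d/2}\sum_tu_t^d,
\end{equation}
according to its type. The first is at most $k=O(\sqrt n)$ in modulus. In every $L^q$, the second is $O(\sqrt n)$ if $d=2$ and $o(\sqrt n)$ otherwise.

What remains is a Wick polynomial in $Z$. A polynomial $\sum A_{e_1\ldots e_j}\wick{z_{e_1}\cdots z_{e_j}}$ has second moment at most $j!\sum A_{e_1\ldots e_j}^2$. In our case, the indices of the edges outside $F$ determine those of the remaining vertices, and the coefficient is a product over vertices. So, given $u$, the $L^2$ norm is at most a constant times the following product over the remaining non-root vertices. A vertex with $d_F=0$ contributes $\sqrt p$ or $\sqrt n$. A vertex with $d_F=d\geq1$, which we call \emph{mixed}, contributes
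\[\sqrt k\qquad\text{or}\qquad\Big((\lambda/k)^d\sum_tu_t^{2d}\Big)^{1/2},\]
and both are $O(n^{1/4})$ in every $L^q$. By H\"older's inequality, $\|W_{G,F}\|_{L^2}=O(n^{\ord(G)/2})$, and this improves to $o(n^{\ord(G)/2})$ if there is a mixed vertex. This proves the first claim.

Let $G$ be prime. By the first claim and Theorem \ref{thm:onsager}(2), $\bar\Phi_G(X)-\bar W_G(X)\to0$ in $L^2$. Every edge has a non-root endpoint, and the non-root vertices form a connected graph. So there is a mixed vertex unless $F=\emptyset$ or $F=E(G)$. The term $F=\emptyset$ is $W_G(Z)$. The term $F=E(G)$ is the product of $\prod_j\sigma_j^{\deg(o_j)}$ and the factors \eqref{eq:factors}. For balanced $\sigma$, the first factor in \eqref{eq:factors}, divided by $\sqrt p$, tends to $\sqrt\rho\,\I\{d\text{ even}\}$. The second, divided by $\sqrt n$, tends to $\sqrt s\,\I\{d=2\}$ in every $L^q$. Their normalized product therefore tends to $m_G$. Under $\P_0$, only the term $F=\emptyset$ is present.
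\end{proof}

\begin{lemma}\label{lem:clt}
For pairwise non-isomorphic prime diagrams, the variables $\bar W_G(Z)$ converge jointly in law to independent $\N(0,1)$ variables. Moreover, in $L^2$,
\[\langle\nabla\bar W_G(Z),\nabla\bar W_{G'}(Z)\rangle\to|E(G)|\,\I\{G=G'\}.\]
\end{lemma}
\begin{proof}
Take copies $G_1,\ldots,G_m$ of these diagrams, with repetitions allowed, and glue them at the roots. By the moment formula for Wick products \cite[Chapter 3]{Janson97},
\begin{equation}\label{eq:moments}
\E\prod_jW_{G_j}(Z)=\sum_\pi p^{\#\{\text{non-root classes of $p$-vertices}\}}\;n^{\#\{\text{classes of $n$-vertices}\}}.
\end{equation}
The sum is over pairings of all edges in which no pair lies within one copy. Each non-root vertex is linked to a root or to a vertex of another copy. So there are at most $\frac12\sum_j\ord(G_j)$ non-root classes, with equality only if the classes match the non-root vertices in pairs. Only these terms survive normalization.

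In such a term, suppose that $a\in G_j$ is matched with $a'\in G_{j'}$. Then the edges at $a$ are paired with the edges at $a'$, and their other endpoints are matched or are the same root. By primality, $\pi$ restricts to an isomorphism from $G_j$ to $G_{j'}$. Conversely, every way of grouping the copies in isomorphic pairs, and choosing the isomorphisms, gives such a term. The normalized moments thus converge to those of independent standard Gaussians.

Differentiating a Wick product removes one of its factors. Hence $\E\langle\nabla W_G,\nabla W_{G'}\rangle$ is the sum \eqref{eq:moments} for the copies $G,G'$, with each $\pi$ weighted by its number of pairs. Likewise, $\E\langle\nabla W_G,\nabla W_{G'}\rangle^2$ is the sum for the copies $G,G',G,G'$, with each $\pi$ weighted by the number of pairs between the first two copies times the number between the last two. By the description of the surviving terms, the normalized limits are $|E(G)|\I\{G=G'\}$ and its square.
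\end{proof}

We use the following result of Nourdin, Nualart and Poly \cite[Theorem 4.1]{NNP}: Let $F_n\in\R^d$ have coordinates that are polynomials of bounded degree in independent standard Gaussians, and let $\Gamma_n$ be the Gram matrix of their gradients. If $F_n$ converges in law and $\liminf\E\det\Gamma_n>0$, then $F_n$ converges in total variation.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix any sequence of balanced vectors $\sigma$ with the given values at the roots. Then $F_n=(\bar\Phi_G(X))_G$ is a polynomial of bounded degree in $(Z,u)$. By Lemmas \ref{lem:shift} and \ref{lem:clt}, it converges in law to $\N((m_G)_G,\Id)$.

A Gaussian polynomial $R$ of degree $j$ satisfies $\E\|\nabla R\|^2\leq j\,\E R^2$. So Lemma \ref{lem:shift} also shows that the gradient of $\bar\Phi_G(X)-\bar W_G(Z)$ tends to zero in $L^2$. By Lemma \ref{lem:clt}, $\Gamma_n$ converges in probability to a positive diagonal matrix. Fatou's lemma gives $\liminf\E\det\Gamma_n>0$, and so $F_n$ converges in total variation.

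The sequence $\sigma$ was arbitrary, so this convergence is uniform over balanced $\sigma$. Since $\sigma$ is balanced with probability tending to one, we may average over it. Finally, the $L^2$ bound of Lemma \ref{lem:shift} holds for all $\sigma$, and Gaussian hypercontractivity extends it to every $L^q$. This gives convergence of moments. The proof under $\P_0$ is the same.
\end{proof}

\section{Exact recovery}\label{sec:recovery}
Given $U\subseteq[p]$, let $\hat v$ be a unit leading eigenvector of $\hat\Sigma_{UU}$, extended by zeros. Let $v^{(0)}$ be obtained by keeping its $k$ entries of largest modulus. For $y\in\R^p$, put $z=(\hat\Sigma-\Id)y$ and
\[R(y)_i=k^{-1/2}\sign(z_i)\,\I\{|z_i|>\lambda/(2\sqrt k)\}.\]
The \textbf{rounding procedure} returns $R(R(v^{(0)}))$.

\begin{lemma}\label{lem:recovery}There is $\eps_0=\eps_0(\lambda,\gamma)>0$ such that the following hold with probability tending to one, simultaneously for all $U$ with $|U|\leq\eps_0p$. Under $\P_0$, $\lambda_{\max}(\hat\Sigma_{UU})<1+\lambda/2$. Under $\P$, if $|\supp(v)\setminus U|\leq\eps_0k$, then $\lambda_{\max}(\hat\Sigma_{UU})>1+\lambda/2$ and the rounding procedure returns $\pm v$.
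\end{lemma}
\begin{proof}
Condition on $v$, and let $\Delta=\hat\Sigma-\Sigma$, where $\Sigma=\Id$ under $\P_0$. For a fixed set $J$, the Gaussian singular value bound of \cite{DS} gives $\|\Delta_{JJ}\|\leq(1+\lambda)(2\delta+\delta^2)$ with $\delta=(\sqrt{|J|}+t)/\sqrt n$, except with probability $2e^{-t^2/2}$. Take $t^2=4|J|\log(ep/|J|)$ and apply a union bound. With probability tending to one,
\begin{equation}\label{eq:rip}
\|\Delta_{JJ}\|\leq C\sqrt{|J|\log(ep/|J|)/n}\quad\text{for all }J,\qquad
\|\Delta v\|_\infty\leq C\sqrt{(\log p)/n},
\end{equation}
where $C=C(\lambda,\gamma)$. The second bound is Bernstein's inequality. The first proves the claim under $\P_0$ for small $\eps_0$.

Under $\P$, the matrix $(\hat\Sigma-\Id)_{UU}$, extended by zeros, is within $\|\Delta_{UU}\|+2\lambda\sqrt{\eps_0}$ of $\lambda vv^T$ in norm. For small $\eps_0$, this gives the eigenvalue bound and, after changing the sign of $v$ if needed, $\|\hat v-v\|\leq1/8$. As $v^{(0)}$ is a best $k$-sparse approximation of $\hat v$, we get $\|v^{(0)}-v\|\leq1/4$.

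We have $(\hat\Sigma-\Id)y=\lambda(v^Ty)v+\Delta y$. So if $v^Ty\geq3/4$, then $R(y)_i=v_i$ whenever $|(\Delta y)_i|<\lambda/(4\sqrt k)$. Let $J$ be any set of at most $k$ coordinates at which this inequality fails for $y=v^{(0)}$. Applying \eqref{eq:rip} to $J\cup\supp(v^{(0)})$ gives
\[|J|\lambda^2/(16k)\leq Ck(\log p)/n,\]
so $|J|=O(\log p)$. Hence $v^{(1)}=R(v^{(0)})$ differs from $v$ in $O(\log p)$ coordinates, and $\|v^{(1)}-v\|_1\to0$. By \eqref{eq:rip} again,
\[\|\Delta v^{(1)}\|_\infty\leq\|\Delta v\|_\infty+\max_{i,i'}|\Delta_{ii'}|\,\|v^{(1)}-v\|_1=O\big(\sqrt{(\log p)/n}\big)=o(k^{-1/2}).\]
Therefore $R(v^{(1)})=v$.
\end{proof}

\appendix
\section{Enumeration of Eulerian multigraphs}\label{app}
All sums over multigraphs below are over isomorphism classes, and carry the weight $1/|\Aut|$.

\subsection{Proof of Proposition \ref{prop:two}}
We follow the standard enumeration of series-parallel graphs \cite{BGKN,CFKS}, keeping track of parity.

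A \emph{block} is a connected loopless multigraph with at least two vertices and no cut vertex. A connected multigraph is Eulerian and of treewidth at most two if and only if all its blocks are. Let $\tilde b(y)$ be the sum of $y^{V-1}s^E$ over such blocks with a root. A rooted connected multigraph is a multiset of loops and blocks at the root, with a rooted connected multigraph attached at every other vertex of these blocks. Hence $\tau_2=s/2+\tilde b(\rho e^{\tau_2})$. Iterating this equation from zero counts an increasing and exhaustive family of graphs, so $\tau_2$ is its smallest solution. This is finite if and only if $s/2+\tilde b(\rho e^\tau)\leq\tau$ for some finite $\tau$, which is the stated condition with $y=\rho e^\tau$. It remains to show that $\tilde b=b$.

A \emph{network} is a multigraph with two ordered terminals, built from single edges by series and parallel composition. Consider networks whose non-terminal vertices have even degree, with weight $y$ for each such vertex and $s$ for each edge. Their terminal degrees have a common parity $j\in\{0,1\}$. Let $A_j$ be the total weight of these networks, $S_j$ that of the series compositions among them, and $N_j$ that of the others.

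A network is a nonempty multiset of edges and series networks placed in parallel. This gives the formulas for $A_0,A_1$ in \eqref{eq:system}. A series network is a non-series network followed by a network of the same parity, so
\[S_j=yN_jA_j,\qquad N_j=A_j-S_j.\]
These equations are equivalent to \eqref{eq:system}. Both $A_j$ and $N_j$ are power series in $(s,S_0,S_1)$ with non-negative coefficients. So iteration from zero shows that the sums converge if and only if \eqref{eq:system} has a solution, and that they then form its smallest solution. Adding a root to a network as in Lemma \ref{lem:sums} produces a rooted Eulerian block. Hence $\tilde b(y)=\infty$ if the sums diverge.

Suppose that they converge. The only Eulerian block with two edges has weight $ys^2/2$. Every larger block of treewidth at most two has a unique decomposition into a tree of polygons and bonds, each with at least three edges, in which the two kinds of nodes alternate \cite{Tutte,CFKS}. The nodes containing the root form a subtree, whose number of nodes exceeds its number of edges by one. We therefore count blocks with a marked node containing the root, and subtract those with a marked tree edge containing the root.
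\begin{itemize}
\item A marked polygon is a cycle of at least three non-series networks of equal parity. The total weight is $\frac12\sum_j\sum_{m\geq3}y^{m-1}N_j^m=\frac y2(N_0S_0+N_1S_1)$.
\item A marked bond is a multiset of at least three edges or series networks, of even total parity. The total weight is $y[A_0-S_0-\frac12S_0^2-\frac12(s+S_1)^2]$.
\item A marked tree edge is a series network together with a parallel network of equal parity. The total weight is $y[S_0N_0+S_1(N_1-s)]$.
\end{itemize}
Adding $ys^2/2$ to the first two weights and subtracting the third gives $b(y)$. \qed

\subsection{Proof of Proposition \ref{prop:bounds}}
\emph{Part (1).} Take a cycle on $V\geq3$ vertices, give each edge any odd multiplicity, and add any number of loops. These graphs contribute $\frac12\rho^{V-1}(e^{s/2}\sinh s)^V$ to $e^{\tau_w}$. So $\tau_w=\infty$ when $\rho e^{s/2}\sinh s>1$. By \eqref{eq:cCT}, this holds in a neighborhood of $c_{\CT}$.

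\medskip
\emph{Part (2).} Suppress all non-root vertices of degree two. Summing over all subdivisions of an edge gives it the weight $t=s/(1-\theta)$. Thus $e^{\tau_w}$ is the sum of $\rho^{V-1}t^E$ over rooted Eulerian multigraphs of treewidth at most $w$ whose non-root degrees are at least four. Note that
\begin{equation}\label{eq:rhot}
\rho t^2=\frac{\theta\lambda^2}{c^2(1-\theta)^2}.
\end{equation}

For the lower bound on $c_w^*$, take the vertices $0,1,\ldots,mw$, with root 0. Draw the path that visits them in order. Draw a second path from 0 to $mw$ that visits the multiples of $w$ in order, and that visits the $w-1$ vertices between two consecutive multiples in any order. Add a loop at $mw$. All non-root degrees equal four. Each block has $w+1$ vertices, so the treewidth is at most $w$.

There are $((w-1)!)^m$ choices. A choice, together with an isomorphism onto a given graph $H$, is determined by the first edge of the first path, the way in which the paths pair the four half-edges at each intermediate vertex, and the orientation of the loop. So at most $2\cdot3^{mw}/|\Aut(H,o)|$ choices give $H$. Since $(w-1)!\geq(w/4)^w$, these graphs contribute at least
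\[\frac t2\Big(\frac{\rho t^2}3\Big)^{mw}((w-1)!)^m\geq\frac t2\Big(\frac{w\rho t^2}{12}\Big)^{mw}.\]
Hence $\tau_w=\infty$ if $w\rho t^2\geq12$, and \eqref{eq:rhot} gives the lower bound.

For the upper bound, constants will be universal. Let $q=\min(w,V)$. A graph on $V$ vertices with treewidth at most $w$ has a tree decomposition with $\ell\leq2V/q$ bags, each of size at most $3q$; compare \cite{Wood}. To see this, start from a rooted decomposition of width at most $q$ in which every node has at most two children, and every bag has at most one \emph{new} vertex, absent from the parent bag. Repeatedly cut off a minimal subtree with at least $q$ new vertices. Each such piece has at most $2q-1$ new vertices, and there are at most $V/q+1$ pieces including the remainder. Merge the bags within each piece. A merged bag consists of the top bag and the new vertices of the piece, so it has size at most $3q$.

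Such a decomposition of $[V]$ is specified by a plane tree on $\ell$ nodes, the top bag of each vertex, and the subset that each bag inherits from its parent. Their number is at most
\[\sum_{\ell\leq2V/q}4^\ell\,\ell^V\,2^{3q\ell}\leq C^V(V/q)^V.\]
In each of them, at most $9q^2\ell\leq18qV$ ordered pairs of vertices share a bag. The weighted number of rooted multigraphs with $V$ vertices and $E$ edges equals the number of corresponding sequences of $E$ ordered pairs in $[V]$, divided by $(V-1)!\,2^EE!$. For treewidth at most $w$ and $E\geq V$, it is therefore at most
\[\frac{C^V(V/q)^V(9qV)^E}{(V-1)!\,E!}\leq(C/q)^V(9eq)^E.\]
The degree condition forces $E\geq2V-1$, apart from the graph with no edges. If $9ewt\leq1/2$, then summing over $E$ gives
\[e^{\tau_w}\leq1+\frac1{\rho t}\sum_{V\geq1}(Cw\rho t^2)^V.\]
Both $wt$ and $w\rho t^2$ are at most $ws/(1-\theta)^2$. So $\tau_w<\infty$ when the latter is below a universal constant, which is the upper bound.

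\medskip
\emph{Part (3).} A simple graph of treewidth at most $w$ on $V\geq w$ vertices is contained in a $w$-tree, which has at most $wV$ edges. The number of labeled $w$-trees is $\binom Vw(w(V-w)+1)^{V-w-2}\leq C_w^VV!$ \cite{BP}. Summing over all edge multiplicities and loops shows that $\tau_w<\infty$ if $C_w\rho e^{(w+1/2)s}<1$.

Conversely, take the $w$-th power of a long path, rooted at one end. It has treewidth $w$, has $wV-\binom{w+1}2$ edges, and has no nontrivial automorphism. Give each edge any positive even multiplicity, and add any number of loops. This shows that $\tau_w=\infty$ if $\rho e^{s/2}(\cosh s-1)^w>1$.

Now put $\rho=\theta/s$ and $s=(1\mp\eps)\log(1/\theta)/(w+\frac12)$. As $\theta\to0$, the condition for convergence holds for the minus sign, and the condition for divergence holds for the plus sign. Since $c^2=\lambda^2/s$, this proves (3). \qed

\end{document}
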